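# Crowd + Geometry: How Many Questions per Respondent Are Needed to Learn a Market?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjoint studies of product form have far more part-worths than questions per respondent, and rely on the crowd to make up the difference. We determine exactly when it can. For every analytic product geometry there is an integer $r_1$ with the following property. Under arbitrary bounded heterogeneity, all mixed logit market shares can be predicted to accuracy $\epsilon$ from $\mathrm{poly}(1/\epsilon)$ respondents if and only if each can be asked $r_1$ purchase questions. Adaptive querying does not lower this number. For a generic Gaussian kernel model with $D$ part-worths and $d$ design variables, $r_1=\lceil D/(2d+1)\rceil$, although a single question already identifies the population. For quadratic utilities, $r_1=\lceil (d+1)/2\rceil$. We also obtain minimax rates for the distribution of part-worths, which undergo a further transition when responses are error-free.

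**Keywords:** conjoint analysis; heterogeneity; mixed logit; adaptive questionnaires; minimax rates

## 1 Introduction

Kang, Ren, Feinberg and Papalambros (2019) measure preferences over car shapes generated by 19 continuous design variables. Each respondent has her own nonlinear form utility and answers a few adaptive paired comparisons. Her estimate then borrows strength from other respondents. The formal analysis in their Appendix A treats one respondent who reports utilities directly, at least as many times as there are parameters. The survey itself works in the opposite regime.

This leaves a basic question open. Respondents can be recruited in large numbers, but each will answer only a few questions. How short can the interview be before a larger crowd stops compensating for it?

We answer this without a parametric model of heterogeneity. The main findings are these:

- **There is an exact number of questions at which the crowd needed to predict market shares drops from superpolynomial to polynomial. It depends only on the product geometry, and adaptivity cannot change it.**
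- **A purchase question on $d$ design variables typically accounts for $2d+1$ part-worths. A form question, which has no price, accounts for $2d$.**
- **Identification can be a poor guide to questionnaire length. With Gaussian kernels one question identifies the population, while polynomial accuracy can require arbitrarily many.**

Section 2 reviews earlier work and Section 3 states the results. Sections 4–6 derive the error bounds, Section 7 computes the thresholds, and Section 8 discusses implications. Two appendices treat heterogeneous price sensitivity and form questions.

## 2 Prior Literature on Short Questionnaires

Lenk et al. (1996) showed that hierarchical Bayes can recover normally distributed heterogeneity from reduced designs. Table 1 lists the closest nonparametric results. A *contrast* is the difference between the feature vectors of two alternatives, and $D$ is the number of random coefficients.

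| Research | Responses per person | Contrasts | Result |
|---|---|---|---|
| Fox et al. (2012) | One choice | Fill an open set | Identification |
| Gautier and Kitamura (2013) | One choice | Large support | Density estimation |
| Ge et al. (2026) | Two comparisons | All directions | Identification, moments |
| Arellano and Bonhomme (2012) | More than $D$, cardinal | Full rank per person | Identification |
| Gaillac and Gautier (2021, §3) | One, cardinal | No polynomial relation | Identification |
| Botosaru and Powell (2026) | Fewer than $D$, cardinal | Support condition | Moments of given order |
| This study | Any number, binary, adaptive | Any analytic geometry | Exact thresholds for error rates |

*Table 1: Nonparametric approaches to heterogeneity*

Our identification criterion is essentially the sharp Cramér–Wold theorem of Cuesta-Albertos, Fraiman and Ransford (2007), and we do not claim it as new. Related conditions appear in Gaillac and Gautier (2021), who also treat exponential features, and in Botosaru and Powell (2026). Our contribution is to characterize the interview lengths at which given error rates become attainable, and to compute those lengths.

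Several techniques are borrowed. Logarithmic rates under limited variation are familiar from tomography (Natterer 1986) and linear models (Gaillac and Gautier 2022). Mandache (2001) derived instability from a counting argument. The auxiliary polynomial in Section 5 is a device from number theory (cf. Bombieri and Pila 1989). Other sources are credited where they are used.

## 3 Model and Main Results

### 3.1 Data

The design space $X$ is a finite disjoint union of compact boxes in $\mathbb R^d$, for instance one for each combination of functional attribute levels. The feature map $\phi:X\to\mathbb R^D$, $D\ge2$, is real-analytic in a neighborhood of each box. Polynomials, splines, finitely many Gaussian kernels and dummy variables all qualify.

A respondent has part-worths $w$ in the unit ball $B$; any other bound can be absorbed into $\phi$. Her utility for product $x$ at price $p\in\mathbb R$ is

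$$w^T\phi(x)-p+\varepsilon. \tag{1}$$

In the *logit* model the errors are independent standard Gumbel. In the *error-free* model they vanish. Respondents are drawn independently from an arbitrary unknown distribution $\mu$ on $B$, the *population*.

A purchase question offers $x$ against a reference $x'$, with ties going to $x'$. Its contrast is $z=\phi(x)-\phi(x')$. We assume that the set $Z$ of contrasts spans $\mathbb R^D$. Sections 3–6 also cover the *buy/no-buy* format, where the reference is always a no-choice option with $\phi=0$.

A questionnaire interviews $n$ respondents in turn and asks each at most $T$ questions. Questions may be randomized and may depend on all earlier answers, including those of other respondents.

### 3.2 Prediction errors

A *market* is any finite list of alternatives and prices. A respondent chooses from a given subset $I$ of the list with logit probability

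$$s(w)=\frac{\sum_{j\in I}e^{w^T\phi(x_j)-p_j}}{\sum_j e^{w^T\phi(x_j)-p_j}}. \tag{2}$$

We compare populations by

$$\Delta(\mu,\mu')=\sup_s\Big|\int s\,d(\mu-\mu')\Big|,\qquad W(\mu,\mu')=\sup_{f\ 1\text{-Lipschitz}}\Big|\int f\,d(\mu-\mu')\Big|.$$

The first is the worst share error over all markets and product lines. A design chosen to maximize share under an estimate $\tilde\mu$ loses at most $2\Delta(\tilde\mu,\mu)$. The second is the Wasserstein distance.

Let $E_n=\inf\sup_\mu\mathbb E\,\Delta(\tilde\mu,\mu)$ under logit responses, with the infimum over questionnaires and estimators. Define $R_n$ in the same way with $W$, and $R_n^0$ with $W$ and error-free responses. Positive constants $c,C$ may depend on $X$, $\phi$ and $T$, and may change from line to line.

### 3.3 Three thresholds

The directions that one interview can reach form the cone

$$\Sigma_T=\{b_1z_1+\dots+b_Tz_T:\ z_t\in Z,\ b\in\mathbb R^T\}. \tag{3}$$

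We define:

- $r_0$, the least $T$ such that no nonzero polynomial vanishes on $\Sigma_T$;
- $r_1$, the least $T$ such that $\Sigma_T$ has nonempty interior;
- $r_2$, the least $T$ such that $\Sigma_T$ is dense.

**Theorem 1** *Fix $T$ and let $n\to\infty$.*

*(i) If $T<r_0$, then $E_n$, $R_n$ and $R_n^0$ are bounded away from zero.*

*(ii) If $r_0\le T<r_1$, all three tend to zero. However, $N=\dim\Sigma_T$ is less than $D$, and for every $a>(N-1)/(D-1)$ and all large $n$,*

$$E_n\ge\exp\big(-(\log n)^a\big),\qquad \min(R_n,R_n^0)\ge(\log n)^{-a}. \tag{4}$$

*(iii) If $T\ge r_1$, then $E_n\le Cn^{-c}$ and $R_n\asymp1/\log n$.*

*(iv) If $r_1\le T<r_2$, then $R_n^0\asymp1/\log n$. If $T\ge r_2$, then $R_n^0\le Cn^{-c}$. If $T\ge4r_1$, then $R_n^0\asymp n^{-1/(2D)}$.*

*All upper bounds are attained by non-adaptive questionnaires.*

We may take $a<1$ in Eq. (4). Hence shares can be learned at a polynomial rate exactly when $T\ge r_1$.

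**Theorem 2** *Let $X=[0,1]^d$, with forced choice in (a)–(c).*

*(a) Let $\phi_j(x)=\exp(-\gamma|x-a_j|^2)$, $j\le D$, with $\gamma>0$. For almost all centers $a_1,\dots,a_D$, we have $r_0=1$ and $r_1=\lceil D/(2d+1)\rceil$.*

*(b) For quadratic utilities, $r_0=r_1=\lceil(d+1)/2\rceil$ and $r_2=d+1$.*

*(c) For utilities of degree $m\ge3$, so that $D=\binom{d+m}{m}-1$,*

$$\frac{D}{2d+1}\le r_0=r_1\le\frac{D}{2d+1}+d.$$

*(d) For buy/no-buy questions and degree $m\ge3$ with an intercept, so that $D=\binom{d+m}{m}$, we have $r_0=r_1=\lceil D/(d+1)\rceil$. The only exceptions are $(d,m)=(2,4),(3,4),(4,4),(4,3)$, which need one more question.*

For example, a quadratic utility in 19 design variables has 209 part-worths. Ten questions per respondent give polynomial accuracy for all shares, while nine leave some shares unidentified.

### 3.4 Standard facts

The set $\Sigma_T$ is globally subanalytic. So is the family of compact sets $\Sigma_T(K)$ obtained by requiring $|b|\le K$ in Eq. (3). We use the following facts; for (F1)–(F3) see Bierstone and Milman (1988) and van den Dries and Miller (1996).

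- **(F1)** A globally subanalytic subset of $\mathbb R^D$ has the same dimension as its closure. It has interior exactly when this dimension is $D$. A semialgebraic set without interior lies in an algebraic hypersurface.
- **(F2)** A compact subanalytic set is an analytic image of a compact analytic manifold of the same dimension.
- **(F3)** A globally subanalytic function of $K$ that tends to zero as $K\to\infty$ is $O(K^{-c})$.
- **(F4)** Fix a box. A polynomial of degree $k\ge1$ bounded by 1 on it has absolute coefficients summing to at most $C^k$. Polynomials of degree $k$ approximate 1-Lipschitz functions on it within $C/k$. They approximate functions that are holomorphic and uniformly bounded in a fixed complex neighborhood within $Ce^{-ck}$.

By (F1), $r_0\le r_1\le r_2\le D$, and $r_0=r_1$ for polynomial features. Also $r_2\le2r_1$, because the cone $\Sigma_{2r_1}=\Sigma_{r_1}-\Sigma_{r_1}$ contains a neighborhood of zero (Blekherman and Teitler 2015).

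Put $h_0=\min\{1,\pi/(3\max|\phi|)\}$. For complex $w$ with $|\mathrm{Im}\,w|\le h_0$, each exponential in Eq. (2) has real part at least half its modulus. Therefore

$$\text{every } s \text{ is holomorphic, with } |s|\le2, \text{ on } |\mathrm{Im}\,w|\le h_0. \tag{5}$$

In particular $\Delta\le CW$. Throughout, $\hat\mu(\xi)=\int e^{i\xi^Tw}d\mu(w)$.

## 4 Case 1: At Least $r_1$ Questions

### 4.1 Estimating one frequency

Let $\chi(b)=\prod_t\pi b_t/\sinh(\pi b_t)$ for logit responses and $\chi=1$ for error-free ones. In both cases $\chi(b)\ge e^{-C|b|}$.

**Lemma 1** *Let $\xi=\sum_tb_tz_t\in\Sigma_T$. From $n'\ge3$ respondents one can estimate $\hat\mu(\xi)$ with root mean square error at most*

$$C(1+|b|)^T(\log n')^T\big/\big(\chi(b)\sqrt{n'}\big).$$

Proof. Let $u_t$ be $w^Tz_t$ plus the error difference in question $t$. At price difference $p_t$ the respondent chooses the reference exactly when $u_t\le p_t$. Also $\mathbb Ee^{ib^Tu}=\hat\mu(\xi)\chi(b)$.

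Let $f_t(y)$ be $e^{ib_ty}$ times a smooth cutoff. The cutoff takes values in $[0,1]$, equals 1 on $[-H,H]$, vanishes outside $[-H-1,H+1]$, and has slope at most 2. Since $f_t(u_t)=-\int f_t'(p)1\{u_t\le p\}\,dp$ and $u$ has exponential tails,

$$\hat\mu(\xi)\chi(b)=\int\Pr(u\le p)\prod_t\big(-f_t'(p_t)\big)\,dp+O(e^{-H}). \tag{6}$$

Draw $p$ uniformly from $[-H-1,H+1]^T$. Each respondent then supplies an unbiased estimate of the integral, bounded by $(CH(1+|b|))^T$. Take $H=\log n'$, average, and divide by $\chi(b)$. ■

### 4.2 Extrapolation from a ball of frequencies

**Lemma 2** *Fix a ball $U\subset\mathbb R^D$ and $C_0>0$. There is $\kappa>0$ such that the following holds for small $\delta$ and $\lambda=\kappa\log(1/\delta)$. If $\nu=\mu-\mu'$ satisfies $|\hat\nu|\le\delta e^{C_0\lambda}$ on $\lambda U$, then*

$$W(\mu,\mu')\le C/\log(1/\delta),\qquad\Delta(\mu,\mu')\le C\delta^c.$$

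Proof. The entire function $g(\zeta)=\hat\nu(\lambda\zeta)$ satisfies $|g(\zeta)|\le2e^{\lambda|\zeta|}$. Start from a cube inside $U$ and apply the two-constants theorem one coordinate at a time. This gives $\theta>0$ and $C$, depending only on $U$, such that on the unit polydisc

$$|g|\le(\delta e^{C_0\lambda})^\theta(2e^{C\lambda})^{1-\theta}.$$

For small $\kappa$ the right side is at most $2\delta^{\theta/2}$. Cauchy's inequalities give $\lambda^{|\alpha|}|\int w^\alpha d\nu|\le2\alpha!\,\delta^{\theta/2}$. So all moments of $\nu$ of order at most $\lambda$ have modulus at most $2\delta^{\theta/2}$.

Decrease $\kappa$ if necessary. By (F4), every polynomial $Q$ of degree at most $\lambda$ then satisfies

$$\Big|\int Q\,d\nu\Big|\le C\delta^{\theta/4}\sup_{[-1,1]^D}|Q|.$$

Such polynomials approximate 1-Lipschitz functions, normalized to vanish at zero, within $C/\lambda$. By Eq. (5) they approximate share functions within $Ce^{-c\lambda}$. ■

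### 4.3 Upper bounds on the errors

Let $T\ge r_1$. By Baire's theorem some $\Sigma_T(K)$ contains a ball $U$. Every point of $\lambda U$ therefore has a representation with $|b|\le K\lambda$.

Take $\delta=n^{-1/(4D)}$ and $\lambda=\kappa\log(1/\delta)$. A $\delta$-net of $\lambda U$ needs $n^{1/4+o(1)}$ points. Divide the respondents equally among them. By Lemma 1, Chebyshev's inequality and a union bound, all the estimates are within $\delta e^{C\lambda}$ of the truth, except with probability at most $n^{-1/4+o(1)}$. Here $C$ does not depend on $\kappa$.

Return a population $\tilde\mu$ whose transform minimizes the largest discrepancy from these estimates. Transforms of populations are 1-Lipschitz, so on the good event Lemma 2 applies to $\tilde\mu-\mu$. We obtain

$$E_n\le Cn^{-c},\qquad \max(R_n,R_n^0)\le C/\log n. \tag{7}$$

### 4.4 Shares control the population

For the lower bounds we need a converse to $\Delta\le CW$. Choose alternatives $x_0,\dots,x_D$ whose contrasts $z_j=\phi(x_j)-\phi(x_0)$ form a basis. Any $\xi$ equals $\sum_j b_jz_j$ with $|b|\le C|\xi|$.

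Put $u_j=w^Tz_j+\varepsilon_j-\varepsilon_0$. Then $\Pr(u\le p)$ is the share of $x_0$ in a market. Eq. (6) holds for this $u$, with $\chi(b)$ replaced by $\Gamma(1+i\sum_jb_j)\prod_j\Gamma(1-ib_j)$, whose modulus is at least $e^{-C|b|}$.

Subtract the identities for two populations and take $H=1+\log(1/\Delta)$, or $H\to\infty$ if $\Delta=0$. This gives $|\hat\nu(\xi)|\le Ce^{C|\xi|}\Delta^{1/2}$ for all $\xi$. Lemma 2 now yields

$$\Delta(\mu,\mu')\ge c\exp\big(-C/W(\mu,\mu')\big). \tag{8}$$

## 5 Case 2: Fewer Than $r_1$ Questions

### 5.1 What an adaptive interview can see

Fix the random seed and the answers of earlier respondents. The next interview is a decision tree with at most $L=2^T$ leaves. The probability $\ell(w)$ of reaching a leaf is a product of at most $T$ response probabilities. It depends on $w$ only through the projection of $w$ on the span $V$ of the contrasts along that path, and $V\subset\Sigma_T$.

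**Lemma 3** *Suppose $|\int\ell\,d(\mu_+-\mu_-)|\le1/(nL)$ for every such $\ell$. Then the minimax error in either distance is at least a quarter of the distance between $\mu_+$ and $\mu_-$.*

Proof. Couple the two surveys one respondent at a time. While the histories agree, the next outcomes can be made to differ with probability at most $1/(2n)$. The total variation distance between the two data laws is thus at most $1/2$. Le Cam's two-point inequality gives the claim. ■

### 5.2 Identification

A polynomial vanishes on a cone only if each of its homogeneous components does. So if $T<r_0$, a homogeneous $P\ne0$ of positive degree vanishes on $\Sigma_T$. Let $\psi$ be a smooth probability density supported in $B$, and put $f=P(\partial)\psi$. Then $f\ne0$, $\int f=0$, and $\hat f=0$ on $\Sigma_T$.

The normalized positive and negative parts of $f$ are distinct populations. They have the same projection on every subspace $V\subset\Sigma_T$. Lemma 3 and Eq. (8) prove Theorem 1(i).

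Now let $T\ge r_0$. If $\hat\mu-\hat\mu'$ vanishes on $\Sigma_T$, so does each homogeneous term of its Taylor series, and hence $\mu=\mu'$. By compactness, finitely many frequencies in $\Sigma_T$ separate, by a positive margin, all pairs with $W\ge\epsilon$. Lemma 1 estimates the transform at these frequencies. All three errors therefore tend to zero.

### 5.3 Lower bound in the identified range

Let $r_0\le T<r_1$. Then $N<D$ by (F1). Also $N\ge2$, since finitely many lines lie in a hypersurface. Put $\vartheta=(D-1)/(N-1)>1$. No nonzero polynomial vanishes on $\Sigma_T$, but some come very close.

**Lemma 4** *For every large $k$ there is a real homogeneous $P$ of degree $k$ with $\max_{|\xi|=1}|P(\xi)|=1$ and $|P(\xi)|\le\exp(-ck^\vartheta)$ for all unit $\xi\in\Sigma_T$.*

Proof. The unit vectors in the closure of $\Sigma_T$ form a compact subanalytic set of dimension $N-1$. By (F2) it is covered by finitely many analytic images $g_i([-1,1]^{N-1})$. Taking small charts, we may assume that each $g_i$ is holomorphic and bounded on the polydisc of radius $e$.

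Require every $P\circ g_i$ to vanish to order $M$ at zero. This imposes at most $CM^{N-1}$ linear conditions on a space of dimension at least $ck^{D-1}$. So there is a nonzero solution with $M\ge ck^\vartheta$, which we normalize. By homogeneity and (F4), $|P\circ g_i|\le C^k$ on the polydisc. The Schwarz lemma, applied on lines through zero, gives $|P\circ g_i|\le C^ke^{-M}$ on the cube. Since $\vartheta>1$, the factor $C^k$ is absorbed. ■

We now turn $P$ into two populations that are well separated but answer almost identically.

*Construction.* Fix $1<\sigma<\sigma'$. Take a Gevrey probability density $\psi$ supported in $B$, so that $\|\partial^\alpha\psi\|_1\le(Cj)^{\sigma j}$ whenever $|\alpha|=j\ge1$. Define

$$m_j=\max_{|\alpha|=j}\|\partial^\alpha P(\partial)\psi\|_1.$$

Evaluating the transform at a unit vector where $|P|=1$ gives $m_0\ge\cos1>1/2$. By (F4), $m_j\le(C(k+j))^{\sigma(k+j)}$.

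Fix an integer $q$ with $\sigma'q>\sigma(q+1)$. For large $k$, these two bounds show that $m_{j+1}>k^{\sigma'}m_j$ cannot hold for all $j<qk$. Take the first $j$ at which it fails, and let $f=\partial^\alpha P(\partial)\psi$ attain $m_j$. Then

$$\int f=0,\qquad\|f\|_1\ge\tfrac12,\qquad\max_i\|\partial_if\|_1\le k^{\sigma'}\|f\|_1. \tag{9}$$

Let $\mu_\pm$ have densities $2f_\pm/\|f\|_1$.

*Separation.* Put $h=k^{-\sigma'}/(2\sqrt D)$. By Eq. (9), translating $f$ by at most $h$ changes it by at most $\|f\|_1/2$ in $L^1$. Mollifying $\mathrm{sgn}\,f$ at scale $h$ therefore gives a $(C/h)$-Lipschitz function whose integral against $f$ is at least $\|f\|_1/2$. Hence

$$W(\mu_+,\mu_-)\ge ck^{-\sigma'}. \tag{10}$$

*Similarity of answers.* Write $f=Q(\partial)\psi$, where $Q(\xi)=\xi^\alpha P(\xi)$ is homogeneous of degree at most $(q+1)k$. Let $\Pi$ be the orthogonal projection on a subspace $V\subset\Sigma_T$. The functions $f$ and $(Q\circ\Pi)(\partial)\psi$ have the same transform on $V$. They therefore have the same integral against any bounded function of $\Pi w$.

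By Lemma 4, $|Q\circ\Pi|\le\exp(-ck^\vartheta)$ on $B$. Homogeneity, (F4) and the derivative bounds on $\psi$ now give

$$\Big|\int\ell\,d(\mu_+-\mu_-)\Big|\le4\,\|(Q\circ\Pi)(\partial)\psi\|_1\le\exp(Ck\log k-ck^\vartheta). \tag{11}$$

Lemma 3 applies with $k=\lceil C(\log n)^{1/\vartheta}\rceil$. Eq. (10) then bounds $R_n$ and $R_n^0$ below by $c(\log n)^{-\sigma'/\vartheta}$. Eq. (8) bounds $E_n$ below by $c\exp(-C(\log n)^{\sigma'/\vartheta})$. Since $\sigma'>1$ was arbitrary, Theorem 1(ii) follows. ■

## 6 Rates for the Distribution of Part-Worths

### 6.1 Logarithmic lower bounds

For a unit vector $v$, let $\mu_\pm$ have densities on $B$ proportional to $(1\pm\sin(\lambda v^Tw))\rho(w)$, where $\rho$ is the $N(0,I/\lambda)$ density. The two normalizing constants agree by symmetry. The mass of $\rho$ outside $B$ is at most $Ce^{-\lambda/4}$. Testing against $\lambda^{-1}\sin(\lambda v^Tw)$ gives $W(\mu_+,\mu_-)\ge c/\lambda$.

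It remains to bound $J=\int_{\mathbb R^D}\ell(w)e^{i\lambda v^Tw}\rho(w)\,dw$ in two situations.

- For logit responses and any $T$, $\ell$ is a product of at most $T$ share functions. By Eq. (5) we may shift the contour by $ih_0v$. This gives $|J|\le2^Te^{-\lambda h_0+\lambda h_0^2/2}\le2^Te^{-\lambda h_0/2}$.
- For $T<r_2$, choose $v$ at distance $\eta>0$ from $\Sigma_T$. Integrating first over $V^\perp$ gives $|J|\le e^{-\lambda\eta^2/2}$.

In both cases Lemma 3 applies with $\lambda=C\log n$. Together with Eq. (7), this proves Theorem 1(iii) and the first claim of (iv).

### 6.2 Polynomial upper bound from $r_2$ questions

Responses are error-free in the rest of this section. Write $g_h=h^{-D}g(\cdot/h)$. Let $G$ be an even Schwartz function whose transform equals 1 near zero and is supported in $B$. After subtracting a constant, a 1-Lipschitz function on $B$ extends to a $C$-Lipschitz function $f$ supported in $2B$. For $\nu=\tilde\mu-\mu$,

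$$\Big|\int f\,d\nu\Big|\le Ch+\Big|\int f\cdot(G_h*\nu)\Big|\le Ch+Ch^{-D}\sup_{|\xi|\le1/h}|\hat\nu(\xi)|. \tag{12}$$

Let $T\ge r_2$. By compactness, $\max_{\xi\in B}\mathrm{dist}(\xi,\Sigma_T(K))$ tends to zero. By (F3) it is $O(K^{-c})$. So there are at most $h^{-C}$ frequencies in $\Sigma_T(h^{-C})$ that come within $h^{D+1}$ of every point of $B/h$.

Since $\chi=1$, Lemma 1 estimates the transform at all of them from $h^{-C'}$ respondents, with expected maximal error $h^{D+1}$. By Eq. (12), the best matching population has $\mathbb EW\le Ch$. Thus $R_n^0\le Cn^{-c}$.

### 6.3 Sharp upper bound from $4r_1$ questions

By Sard's theorem, the map from designs and coefficients to $\Sigma_{r_1}$ is a submersion at some interior point. Use those designs twice, with opposite coefficients, and put $q=2r_1$. Let $\theta$ denote the designs and $A=A_\theta$ the $q\times D$ matrix of their contrasts. Then $(\theta,b)\mapsto A^Tb$ is a submersion at a point that it maps to zero. By scaling, we may assume $|b|<1$ there.

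Local coordinates for the submersion give a ball $O$ around zero with the following property. Every Schwartz function $g$ with $\hat g$ supported in $O$ can be written

$$g(y)=\mathbb E_\theta\int a(\theta,b)\,e^{ib^TAy}\,db. \tag{13}$$

Here $\theta$ is uniform on its box, and $a$ is smooth with compact support in $|b|<1$.

**Lemma 5** *For such $g$ and $h\le1$, one can estimate $g_h*\mu$ from $n'$ respondents, each answering $2q$ questions, with expected $L^1(2B)$ error at most $Ch^{-D}/\sqrt{n'}$.*

Proof. Draw $\theta$. Let $\sigma_1,\dots,\sigma_q$ be the singular values of $A$, padded with zeros. Draw $p$ uniformly from the centered box with half-widths $\sigma_i+h\sqrt q$ along the left singular vectors. Ask pair $t$ at both $p_t$ and $p_t+h$. This reveals $Y=1\{Aw-p\in(0,h]^q\}$.

Given $\theta$ and $w$, the event $Y=1$ has probability

$$\pi_\theta=\prod_i\frac{h}{2\sigma_i+2h\sqrt q}\ge c\prod_i\min(1,h/\sigma_i). \tag{14}$$

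On that event $p=Aw-hu$, with $u$ uniform on $(0,1]^q$. Define

$$F_\theta(y)=\int\frac{a(\theta,b)\,e^{ib^Ty}}{\mathbb Ee^{ib^Tu}}\,db,\qquad\Psi(v)=\frac{Y}{\pi_\theta h^D}\,F_\theta\Big(\frac{Av-p}{h}\Big).$$

The denominator $\mathbb Ee^{ib^Tu}$ does not vanish for $|b|\le1$. So $F_\theta$ is a Schwartz function, uniformly in $\theta$. By Eq. (13), $\mathbb E\Psi=g_h*\mu$.

In any orthonormal coordinates, $|F_\theta(y+u)|^2\le C\prod_i(1+y_i^2)^{-1}$. Integrating along the right singular vectors and using Eq. (14) gives

$$\int_{2B}|F_\theta(A(v-w)/h+u)|^2\,dv\le C\pi_\theta.$$

Hence $\mathbb E\int_{2B}|\Psi|^2\le Ch^{-2D}$. Averaging over respondents proves the lemma. ■

Choose $G$ as in Section 6.2, with transform supported in $O$. The transform of $G-G_2$ vanishes near zero. So $G-G_2=\sum_i\partial_ig^i$, where each $g^i$ satisfies the hypothesis of Lemma 5. Telescope over $h_j=2^{-j}$ in the first inequality of Eq. (12) and integrate by parts:

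$$W(\tilde\mu,\mu)\le Ch_k+C\|G*\nu\|_{L^1(2B)}+C\sum_{j=1}^k\sum_{i=1}^Dh_j\,\|g^i_{h_j}*\nu\|_{L^1(2B)}. \tag{15}$$

Assign about $cn2^{j-k}$ respondents to each function at level $j$, with $G$ at level zero. Choose $\tilde\mu$ to minimize the same weighted sum of distances from the estimates. Since $D\ge2$, Lemma 5 and the triangle inequality give

$$\mathbb EW\le C2^{-k}+C2^{k(D-1)}/\sqrt n.$$

Taking $2^k\asymp n^{1/(2D)}$ proves $R_n^0\le Cn^{-1/(2D)}$.

### 6.4 Matching lower bound

This argument is standard in communication-limited estimation (cf. Han, Özgür and Weissman 2021). It uses only that an interview has at most $L$ outcomes.

Take $2M$ points $w_j^\pm\in B$ with mutual distances at least $cM^{-1/D}$. For $\omega\in\{\pm1\}^M$, let $\mu_\omega$ give mass $(2\pm\omega_j)/(4M)$ to $w_j^\pm$. Then $W(\mu_\omega,\mu_{\omega'})$ is at least $cM^{-1-1/D}$ times the Hamming distance.

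Flipping $\omega_j$ changes the probability of a leaf by $|\ell(w_j^+)-\ell(w_j^-)|/(2M)$. Under every $\omega$, that probability is at least $\sum_j(\ell(w_j^+)+\ell(w_j^-))/(4M)$. As $0\le\ell\le1$, the $\chi^2$ divergences for the $M$ flips sum to at most $L/M$ per interview.

By the chain rule, the Kullback–Leibler divergences for the whole survey average at most $nL/M^2$ over the flips. Take $M=\lceil\sqrt{2nL}\rceil$. Pinsker's inequality and Assouad's lemma give $R_n^0\ge c(nL)^{-1/(2D)}$. This completes Theorem 1. ■

## 7 Thresholds for Specific Form Models

We now prove Theorem 2. Write $S(x)=w^T\phi(x)$, and view $\xi\in\mathbb R^D$ as the functional $S\mapsto w^T\xi$. By Sard's theorem, $T\ge r_1$ exactly when the map in Eq. (3) has a derivative of rank $D$ somewhere. For forced choice, this means that for some $T$ pairs of designs only $w=0$ satisfies

$$S(x_t)=S(x_t'),\qquad\nabla S(x_t)=\nabla S(x_t')=0,\qquad t=1,\dots,T. \tag{16}$$

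These are $(2d+1)T$ linear conditions, so $r_1\ge D/(2d+1)$.

### 7.1 Gaussian kernels

Fix $2T$ distinct designs, and apply the functionals in Eq. (16) to the kernel centered at $a$. The results are linearly independent analytic functions of $a$. Indeed, the functions $e^{2\gamma a^Tx}$ and the coordinates of $(a-x)e^{2\gamma a^Tx}$ are independent as $x$ ranges over distinct points. So for some centers, and hence for almost all, Eq. (16) has rank $\min\{D,(2d+1)T\}$. This gives $r_1$.

Next suppose that a homogeneous $P$ vanishes on $Z$. By analyticity, $P(\phi(x)-\phi(x'))=0$ on all of $\mathbb R^{2d}$. Sending $x'$ to infinity gives $P(\phi(x))=0$. Up to a common factor, the monomials $\phi(x)^\alpha$ are nonzero multiples of $\exp(2\gamma x^T\sum_j\alpha_ja_j)$. For almost all centers these exponents are distinct. Hence $P=0$ and $r_0=1$.

### 7.2 Quadratic utilities

If $2T\le d$, the designs lie on a hyperplane $\{f=0\}$ with $f$ affine, and $S=f^2$ satisfies Eq. (16). If $2T\ge d+1$, the designs can include $d+1$ affinely independent points, which forces the affine map $\nabla S$ to vanish. This gives $r_1$.

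A quadratic satisfies $S(x)-S(x')=(x-x')^T\nabla S(\bar x)$, where $\bar x$ is the midpoint. The gradients at $d+1$ affinely independent interior midpoints determine $w$. Therefore $\Sigma_{d+1}=\mathbb R^D$.

If $T\le d$, each $\xi\in\Sigma_T$ annihilates some $f^2$, where $f$ is affine, has unit gradient, and vanishes at all the midpoints. These $f$ lie in a compact set, and the Laplacian of each $f^2$ equals 2. So the Laplacian functional is not in the closure of $\Sigma_T$. Hence $r_2=d+1$.

### 7.3 Higher degrees

We adapt the stationarity argument of Ådlandsvik, as developed by Blomenhofer and Casarotti (2023), to the affine group, whose action here is reducible.

Let $\mathcal P_m$ be the polynomials of degree at most $m$ modulo constants. Consider $q$ functionals that depend polynomially on $y\in\mathbb R^{2d}$, with span $\mathcal L(y)$. Assume that each invertible affine change of design variables permutes these spans through an invertible affine change of $y$. Let $t_m$ be the least number of generic spans whose sum is $\mathcal P_m^*$.

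**Lemma 6** *If the $q$ functionals are generically independent on $\mathcal P_m$, then*

$$t_m\le\max\Big\{t_{m-1},\ \frac{\dim\mathcal P_m}{q}+\frac{q-1}{2}\Big\}.$$

Proof. For generic parameters, put $V_t=\mathcal L(y_1)+\dots+\mathcal L(y_t)$ and $e_t=\dim(\mathcal L(y_0)\cap V_t)$. The sequence $e_t$ is nondecreasing, and $\dim V_{t+1}=\dim V_t+q-e_t$. Thus $e_t=q$ eventually.

Suppose $0<e_t=e_{t+1}$. Adding a generic span to $V_t$ and then dropping an old one leaves its intersection with $\mathcal L(y_0)$ unchanged. After $t$ such exchanges, we see that some nonzero functional belongs to $V_t$ for almost all $(y_1,\dots,y_t)$.

The functionals with this property form an invariant subspace, so their common kernel is a proper invariant subspace of $\mathcal P_m$. Such a subspace lies in $\mathcal P_{m-1}$. To see this, note that dilations separate degrees, $GL_d$ acts irreducibly on each degree, and translations generate all lower degrees. Hence $V_t^\perp\subset\mathcal P_{m-1}$, and $t_m\le\max\{t,t_{m-1}\}$.

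Consequently, if $t_m>t_{m-1}$, the positive values among $e_0,\dots,e_{t_m-1}$ are distinct and less than $q$. Then

$$\dim\mathcal P_m=qt_m-\sum_{t<t_m}e_t\ge qt_m-q(q-1)/2.\qquad■$$

For $m\ge3$, the $q=2d+1$ functionals of one pair in Eq. (16) are independent, by cubic Hermite interpolation. Section 7.2 gives $t_2\le d$. Induction on $m$ proves part (c).

### 7.4 Buy/no-buy questions

Here Eq. (16) becomes $S(x_t)=0$, $\nabla S(x_t)=0$. For $m\ge3$ and generic points, Alexander and Hirschowitz (1995) proved that this system has rank $\min\{D,(d+1)T\}$. The rank is smaller exactly when $(d,m,T)$ is $(2,4,5)$, $(3,4,9)$, $(4,4,14)$ or $(4,3,7)$. Part (d) follows. ■

## 8 Discussion

**Remark 1.** The lower bounds of Section 5 hold for any question with boundedly many answers that depends on $w$ through one contrast. This includes graded form questions. When products differ only in form and price, a form question and a purchase question on the same pair share a contrast, and so count as one. Polynomial share accuracy then needs $r_1$ bi-level rounds, that is, $2r_1$ questions, whereas $r_1$ purchase questions suffice.

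**Remark 2.** The unit ball of the full Gaussian kernel space contains a rescaled copy of each model in Theorem 2(a), and $r_1$ grows with $D$. No fixed interview length gives polynomial share accuracy there. Any such guarantee must come from restrictions on heterogeneity.

**Remark 3.** The results concern a fixed geometry as $n$ grows. The exponent in Eq. (7) may be very small, and we make no claim of computational efficiency. The exact orders remain open in Theorem 1(ii), for $E_n$ when $T\ge r_1$, and for $R_n^0$ when $r_2\le T<4r_1$.

## APPENDIX A: Accommodating Heterogeneous Price Sensitivity

Replace Eq. (1) by $\beta(w^T\phi(x)-p)+\varepsilon$, with forced choice and logit errors. Let $(w,\beta)$ have any distribution on $B\times[\beta_0,\beta_1]$, where $\beta_0>0$. Measure share error over markets with at most $M$ products, for a fixed $M>D$.

**Theorem 3** *A polynomial rate is impossible if $T<r_1$, and attainable if $T\ge r_1+1$.*

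Proof. The lower bound follows by fixing $\beta$, because Eq. (8) used only markets with $D+1$ products.

For the upper bound, add one question on two identical products with price difference $p_0\in[-1,1]$. Let $F$ be the logistic distribution function. The proof of Lemma 1, with $H=C\log n'$ and no final division, now estimates

$$\int e^{i\xi^Tw}\chi(b/\beta)F(\beta p_0)\,d\mu.$$

Follow Section 4.3 with $\delta=n^{-1/(4D+4)}$ and a product net of $\lambda U\times[-1,1]$. Except with probability $n^{-c}$, all estimates are within $\delta$ of the truth. Let $\nu$ be the difference between the best matching population and the true one.

Fix a net frequency $\xi$, and let $\varrho$ be the $\beta$-marginal of $e^{i\xi^Tw}\chi(b/\beta)\nu$. The function $p_0\mapsto\int F(\beta p_0)\,d\varrho$ is $O(\delta)$ on $[-1,1]$, and it is bounded and holomorphic near zero. For odd $k$, the $k$th Taylor coefficient of $F$ has modulus at least $2\pi^{-k-1}$. The two-constants theorem and Cauchy's inequalities therefore give

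$$\Big|\int\beta^k\,d\varrho\Big|\le C^k\delta^c\qquad(k\text{ odd}). \tag{A1}$$

For $|t|\le\lambda$, the function $g(\beta)=e^{it\beta}/\chi(b/\beta)$ is holomorphic and bounded by $e^{C\lambda}$ in a fixed neighborhood of $[\beta_0,\beta_1]$. Approximate $g(\beta)/\beta$ by a polynomial in $\beta^2$ whose degree is a small multiple of $\log(1/\delta)$. By (F4) and Eq. (A1),

$$|\hat\nu(\xi,t)|=\Big|\int g\,d\varrho\Big|\le\delta^{c}e^{C\lambda},$$

with $c,C$ independent of $\kappa$. Since $\hat\nu$ is Lipschitz, a bound of the same form holds on $\lambda(U\times[-1,1])$.

The proof of Lemma 2 in $D+1$ variables now finishes the argument, provided share functions are uniformly bounded and holomorphic near $[-1,1]^D\times[\beta_0,\beta_1]$. To check this, subtract the lowest price in the market. Products priced above a large constant contribute negligibly, since there are at most $M$ of them. In a small enough complex neighborhood, the remaining exponentials have arguments at most $\pi/3$ in modulus. The cheapest product then keeps the denominator away from zero. ■

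## APPENDIX B: Form Questions Without Prices

Consider a four-point form question of the kind used by Kang et al. (2019). We model the answer as the position of $w^Tz+\varepsilon$, with independent $\varepsilon\sim N(0,1)$, relative to known cutoffs $-\tau,0,\tau$. Let $\Phi$ be the normal distribution function. Assume that no derivative of $\Phi$ vanishes at $-\tau$, which excludes only countably many $\tau$.

**Theorem 4** *For utilities of degree $m\ge2$ on $[0,1]^d$, form questions do not identify $\mu$ if $T<D/(2d)$. They identify it if $T\ge D/(2d)+d$.*

Proof. The first claim uses a counting argument from the theory of holonomic functions (cf. Zeilberger 1990). Every leaf probability is a linear combination of the products

$$\prod_{t\in I}\Phi(w^Tz_t-\tau_t),\qquad I\subset\{1,\dots,T\},\quad\tau_t\in\{0,\pm\tau\}. \tag{B1}$$

Apply an operator $\mathcal D=\sum_{|\alpha|,|\alpha'|\le k}a_{\alpha\alpha'}w^\alpha\partial_w^{\alpha'}$ to each of them. The result is a sum of boundedly many products of $\Phi$ and $\Phi'$. Their coefficients depend linearly on $\mathcal D$, and are polynomials of degree $O(k)$ in $w$ and the $2dT$ design variables.

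Setting all these polynomials to zero imposes $O(k^{D+2dT})$ conditions on at least $ck^{2D}$ unknowns. So if $2dT<D$, some $\mathcal D\ne0$ annihilates every product in Eq. (B1), including the empty one. Choose a smooth $\psi$ supported in $B$ with $\mathcal D^*\psi\ne0$. The normalized positive and negative parts of $\mathcal D^*\psi$ are distinct populations that generate the same data.

For the second claim, suppose $\mu\ne\mu'$ generate the same data. Let $k$ be the lowest order of a nonzero moment of $\nu=\mu-\mu'$. Then $P(\xi)=\int(w^T\xi)^kd\nu$ is a nonzero polynomial.

Take $z_t=\phi(x_t+h_tv_t)-\phi(x_t)$ with $x_t$ interior, and expand the identity $\int\prod_t\Phi(w^Tz_t-\tau)\,d\nu=0$ in $h$. Lower moments vanish, so the coefficient of $h^\alpha$ with $|\alpha|=k$ gives

$$\prod_t\frac{\Phi^{(\alpha_t)}(-\tau)}{\alpha_t!}\int\prod_t\big(w^T\partial_{v_t}\phi(x_t)\big)^{\alpha_t}d\nu=0.$$

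Hence $P$ vanishes on the image of the map $(x_t,v_t)_{t\le T}\mapsto\sum_t\partial_{v_t}\phi(x_t)$. The range of its derivative is spanned by the functionals $\nabla S(x_t)$ and $\nabla^2S(x_t)v_t$. For each $t$, these $2d$ functionals are generically independent when $m\ge2$, and $t_1=1$. By Lemma 6 with $q=2d$, the image has interior once $T\ge D/(2d)+d$. This forces $P=0$, a contradiction. ■
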